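\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\FF}{\mathcal F}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\mathsf E}
\newcommand{\wF}{\widehat F}
\newcommand{\wx}{\widehat x}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily The stochastic primal-dual algorithm with correction step\\ on nonconvex problems}
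\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the stochastic primal-dual algorithm with correction step, with one unbiased gradient sample per iteration and no modification, solves nonconvex composite problems. The objective is bounded from below. It is the sum of a function with Lipschitz gradient, a convex function, and a convex Lipschitz function composed with a bounded linear operator of any rank, or with a map having a bounded Lipschitz derivative. Let the step-sizes $\gamma_n$ be nonincreasing and at most $1/(2\rho)$, where $\rho$ is the smoothness constant, and let $\sigma_n^2$ be the variances. If $\sum\gamma_n=\infty$, $\sum\gamma_n^3<\infty$ and $\sum\gamma_n^2\sigma_n^2<\infty$, then the gradient of the Moreau envelope tends to zero almost surely along the iterates. With exact gradients, the first two conditions are also necessary for convergence on all such problems in Hilbert spaces. With variance at most $\sigma^2$, an $\varepsilon$-stationary point in mean square is reached in $O(\varepsilon^{-3}+\sigma^2\varepsilon^{-4})$ iterations. No method improves the second term, and no nonincreasing choice of step-sizes improves the first. For semialgebraic problems in finite dimension, bounded variance and $\gamma_n=\gamma_0(n+1)^{-a}$ with $2/3<a\le1$, bounded iterates converge almost surely to a critical point.
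\end{abstract}

\section{Introduction}
The subject of this paper is the minimization of $h+g\circ L$, where $h$ is smooth and known through stochastic gradients, $g$ is convex with a simple proximity operator, and $L$ is linear. Total variation and graph-guided penalties have this form. Primal-dual methods suit such problems because they use $g$, $L$ and $L^*$ separately. The method with correction step was introduced in \cite{LV,CHZ13,DST}. Rosasco, Villa and V\~u \cite{RVV} gave its stochastic version, with primal step-sizes $\gamma_n$ and dual step-sizes proportional to $1/\gamma_n$. For convex $h$, they proved almost sure convergence when $\inf\gamma_n>0$ and the variances are summable, and an ergodic bound for more general noise. Rates under strong convexity are given in \cite{ZZ}.

In learning problems $h$ is often nonconvex, the noise does not vanish, and $L$ has more rows than columns. The usual nonconvex analysis of splitting methods then does not apply, since it controls the dual variable through the surjectivity of $L$ \cite{LP,BCN}. Guarantees for general $L$ have been obtained by changing the method: one smooths $g$ \cite{BW}, solves a sequence of convex subproblems \cite{DP}, or adds a proximal center \cite{ZL,LNPZ}. For smooth nonconvex-concave minimax problems with exact gradients, the optimal complexity is now known to be of order $\varepsilon^{-3}$ \cite{WGY,PZL}, and single-loop methods have been designed to reach it \cite{ZXS}; see \cite{ZZXD} for stochastic methods. By contrast, plain two-timescale gradient descent-ascent has complexity $\varepsilon^{-6}$ \cite{LNPZ}.

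We prove that, when $g$ is Lipschitz continuous, the iteration of \cite{RVV} needs no change at all. What matters is how its step-sizes decrease. The results below hold in the setting of Problem~\ref{p:main}, for nonincreasing step-sizes $\gamma_n\le1/(2\rho)$ and unbiased gradient estimates with conditional variances $\sigma_n^2$. Stationarity is measured by the gradient of the Moreau envelope.
\begin{itemize}
\item The iterates become stationary almost surely if $\sum\gamma_n=\infty$, $\sum\gamma_n^3<\infty$ and $\sum\gamma_n^2\sigma_n^2<\infty$. They need not be bounded. For semialgebraic data in finite dimension, bounded variance and faster decay of $\gamma_n$, bounded iterates converge to a single critical point.
\item With exact gradients, convergence holds on all instances \emph{if and only if} $\sum\gamma_n=\infty$ and $\sum\gamma_n^3<\infty$. Thus the regime $\inf\gamma_n>0$ of \cite[Theorem~3.2]{RVV} fails without convexity, however small the steps are.
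\item If $\sigma_n\le\sigma$, the complexity is $O(\varepsilon^{-3}+\sigma^2\varepsilon^{-4})$, with no logarithmic factor. The term in $\sigma$ is the optimal one for smooth unconstrained problems, and involves neither $g$ nor $L$. The other term is sharp for this algorithm.
\end{itemize}
The order $\varepsilon^{-3}$ is not new in itself. What is new, to our knowledge, is that the unmodified single-sample iteration attains it, together with the almost sure convergence and the exact step-size criterion. The proofs replace Fej\'er monotonicity with respect to a solution by a comparison with a probability measure, carried by past predictors and by proximal points of past iterates. They apply equally to a nonlinear map in place of $L$.

Section~\ref{s:pre} collects notation and preliminary facts. The algorithm and its almost sure convergence are treated in Section~\ref{s:as}, and its complexity in Section~\ref{s:rate}. Section~\ref{s:sharp} shows that the step-size conditions are sharp. Section~\ref{s:sum} deals with sums of composite functions.

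\begin{problem}\label{p:main}
Let $\HH$ and $\GG$ be separable real Hilbert spaces and let $\rho,M,\tau>0$. Let $f\colon\HH\to\left]-\infty,+\infty\right]$ be proper, lower semicontinuous and convex, let $g\colon\GG\to\RR$ be convex and $M$-Lipschitz, and let $h\colon\HH\to\RR$ and $c\colon\HH\to\GG$ be continuously differentiable. Suppose that
\begin{enumerate}
\item for every $v\in\dom g^*$, the gradient of $h+\scal{c(\cdot)}{v}$ is $\rho$-Lipschitz on $\dom f$;
\item $\tau\|c'(x)\|^2\le1$ for every $x\in\dom f$;
\item $F=f+h+g\circ c$ is bounded from below.
\end{enumerate}
The problem is to find a critical point of $F$.
\end{problem}
If $c=L$ is linear, (i) says that $\nabla h$ is $\rho$-Lipschitz on $\dom f$, and (ii) says that $\tau\|L\|^2\le1$.

\section{Notation and preliminary results}\label{s:pre}
We use the notation of \cite{BC} for conjugates, subdifferentials and proximity operators, and write $t_+=\max\{t,0\}$. The set $D=\dom g^*$ lies in the closed ball of center $0$ and radius $M$. For $x\in\dom f$ and $v\in D$, put
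\[
K(x,v)=f(x)+h(x)+\scal{c(x)}{v}-g^*(v),\qquad\text{so that}\quad F(x)=\sup_{v\in D}K(x,v).
\]
Each $K(\cdot,v)+\frac\rho2\|\cdot\|^2$ is convex, and hence so is $F_0=F+\frac\rho2\|\cdot\|^2$. We set $\partial F=\partial F_0-\rho\Id$ and call $x$ critical if $0\in\partial F(x)$. The Moreau envelope of $F$ is
\[
\wF(x)=\min_{z\in\HH}\big(F(z)+\rho\|x-z\|^2\big).
\]
The minimizer is $\wx=\prox_{F_0/\rho}(2x)$. The standard properties of the proximity operator show that $\nabla\wF(x)=2\rho(x-\wx)\in\partial F(\wx)$, that $\nabla\wF$ is $2\rho$-Lipschitz, and that its zeros are the critical points of $F$. Moreover $\wF\ge\inf F$ and, by strong convexity,
\begin{equation}\label{e:sc}
(\forall z\in\HH)\qquad F(z)+\rho\|x-z\|^2\ge\wF(x)+\frac\rho2\|z-\wx\|^2.
\end{equation}
As in \cite{DD,DP}, we measure stationarity by $\|\nabla\wF(x)\|$. If this number is at most $\varepsilon$, then $x$ is within $\varepsilon/(2\rho)$ of a point at which $F$ has a subgradient of norm at most $\varepsilon$.

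\begin{lemma}[\cite{RS}]\label{l:rs}
Let $(X_n)$, $(Y_n)$, $(Z_n)$ be nonnegative sequences adapted to a filtration $(\FF_n)$. Suppose that $\E[X_{n+1}|\FF_n]\le X_n-Y_n+Z_n$ and $\sum Z_n<\infty$ almost surely (a.s.). Then $(X_n)$ converges and $\sum Y_n<\infty$ a.s.
\end{lemma}

The next lemma is the $C^{1,1}$ extension formula of \cite{ALM}. We include the proof because we need a lower bound on the extension.

\begin{lemma}\label{l:ext}
Let $(x_n,h_n,d_n)$ be a finite or infinite sequence in $\HH\times\RR\times\HH$ and let $C_1>0$. Suppose that, for all $j$ and $n$,
\[
\|d_j-d_n\|\le C_1\|x_j-x_n\|,\qquad |h_j-h_n-\scal{d_n}{x_j-x_n}|\le C_1\|x_j-x_n\|^2.
\]
Then there is $h\colon\HH\to\RR$ with $24C_1$-Lipschitz gradient such that $h(x_n)=h_n$ and $\nabla h(x_n)=d_n$ for all $n$, and $h\ge h_*:=\inf_n\big(h_n-\|d_n\|^2/(16C_1)\big)$.
\end{lemma}
\begin{proof}
Set $\kappa=8C_1$ and $l_n^\pm(x)=h_n+\scal{d_n}{x-x_n}\pm\frac\kappa2\|x-x_n\|^2$. Then $l_n^+\ge h_*$, and
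\[
l_j^-(x)-l_n^+(x)\le2C_1\big(\|x-x_j\|+\|x-x_n\|\big)^2-\tfrac\kappa2\big(\|x-x_j\|^2+\|x-x_n\|^2\big)\le0.
\]
Let $\varphi=\inf_nl_n^++\frac\kappa2\|\cdot\|^2$. The convex functions $l_j^-+\frac\kappa2\|\cdot\|^2$ and $h_*+\frac\kappa2\|\cdot\|^2$ minorize $\varphi$, hence also $\varphi^{**}$. The function $\varphi^*$ is proper, and it is a supremum of quadratics with Hessian $\Id/(2\kappa)$. It is therefore $1/(2\kappa)$-strongly convex, so $\varphi^{**}$ has a $2\kappa$-Lipschitz gradient \cite[Theorem~18.15]{BC}. The function $h=\varphi^{**}-\frac\kappa2\|\cdot\|^2$ satisfies $h\ge h_*$ and $l_n^-\le h\le l_n^+$ for all $n$, which gives the result.
\end{proof}

\section{Algorithm and almost sure convergence}\label{s:as}
\begin{algorithm}\label{a:main}
Let $(\gamma_n)_{n\in\NN}$ be a nonincreasing sequence in $\left]0,1/(2\rho)\right]$, let $x_0\in\dom f$ and $v_0\in D$, and let $(r_n)_{n\in\NN}$ be square integrable $\HH$-valued random variables. Iterate
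\begin{equation}\label{e:alg}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
p_n=\prox_{\gamma_nf}\big(x_n-\gamma_n(c'(x_n)^*v_n+r_n)\big)\\[1mm]
v_{n+1}=\prox_{(\tau/\gamma_n)g^*}\big(v_n+\frac{\tau}{\gamma_n}c(p_n)\big)\\[1mm]
x_{n+1}=\prox_{\gamma_nf}\big(x_n-\gamma_n(c'(x_n)^*v_{n+1}+r_n)\big).
\end{array}\right.
\end{equation}
We set $\FF_n=\sigma(r_0,\dots,r_{n-1})$, and we always assume that $\E[r_n|\FF_n]=\nabla h(x_n)$. We write $\xi_n=r_n-\nabla h(x_n)$ and $\sigma_n^2=\E[\|\xi_n\|^2|\FF_n]$.
\end{algorithm}

Let $f$ be the indicator function of a closed subspace $V$ and let $c=LP_V$. Then \eqref{e:alg} is the iteration of \cite[Algorithm~4.2]{RVV} with $\tau_n=\tau$ and $U=\Id$, and Problem~\ref{p:main}(ii) is the condition on $\tau$ imposed there. A strongly positive preconditioner $U$ is covered by replacing $L$ with $U^{1/2}L$ and $g$ with $g\circ U^{-1/2}$. For general $f$ and linear $c$, the deterministic iteration appears in \cite{CHZ16}.

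Fix $\mu\ge0$ such that $g^*-\frac\mu2\|\cdot\|^2$ is convex; $\mu=0$ is always allowed. Set
\[
\alpha_n=2\rho\gamma_n,\qquad\theta_n=\frac{\alpha_n}{1+\alpha_n},\qquad\eta_n=\frac{\rho\gamma_n^2}{\tau}.
\]
These sequences are nonincreasing, and $\rho\gamma_n\le\theta_n\le\min\{2\rho\gamma_n,1/2\}$.

\begin{lemma}\label{l:step}
Let $k_n=\alpha_nK(p_n,v_{n+1})-\eta_n\|v_{n+1}-v_n\|^2$. For all $z\in\dom f$ and $w\in D$,
\begin{align}
\alpha_nK(p_n,w)&\le k_n+\eta_n\|w-v_n\|^2-\big(\eta_n+\tfrac12\alpha_n\mu\big)\|w-v_{n+1}\|^2,\label{e:D}\\
k_n+\rho\|x_{n+1}-z\|^2&\le\alpha_nK(z,v_{n+1})+\rho\big(1+\tfrac12\alpha_n\big)\|x_n-z\|^2\notag\\
&\qquad+\alpha_n\big(\gamma_n\|\xi_n\|^2-\scal{\xi_n}{x_n-z}\big),\label{e:P}\\
\rho\|x_{n+1}-p_n\|^2&\le\eta_n\|v_{n+1}-v_n\|^2.\label{e:C}
\end{align}
\end{lemma}
\begin{proof}
The point $v_{n+1}$ maximizes the $(2\eta_n+\alpha_n\mu)$-strongly concave function $\alpha_nK(p_n,\cdot)-\eta_n\|\cdot-v_n\|^2$, and the maximum is $k_n$. This gives \eqref{e:D}. Inequality \eqref{e:C} follows from the nonexpansiveness of $\prox_{\gamma_nf}$ and Problem~\ref{p:main}(ii).

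For \eqref{e:P} we argue as for extragradient methods \cite{Nem}. Drop the index $n$, write $x_+$ and $v_+$ for the next iterates, and put $J=c'(x)$. The third and first lines of \eqref{e:alg} give
\begin{align*}
\gamma\big(f(x_+)-f(z)\big)&\le\scal{x-x_+-\gamma(J^*v_++r)}{x_+-z},\\
\gamma\big(f(p)-f(x_+)\big)&\le\scal{x-p-\gamma(J^*v+r)}{p-x_+}.
\end{align*}
Adding them, we obtain
\begin{align*}
&\gamma\big(f(p)-f(z)+\scal{J^*v_++r}{p-z}\big)\\
&\quad\le\tfrac12\big(\|x-z\|^2-\|x_+-z\|^2-\|p-x\|^2-\|p-x_+\|^2\big)+\gamma\scal{J^*(v_+-v)}{p-x_+}\\
&\quad\le\tfrac12\big(\|x-z\|^2-\|x_+-z\|^2-\|p-x\|^2\big)+\frac{\gamma^2}{2\tau}\|v_+-v\|^2.
\end{align*}
By Problem~\ref{p:main}(i),
\[
K(p,v_+)-K(z,v_+)\le f(p)-f(z)+\scal{J^*v_++r-\xi}{p-z}+\tfrac\rho2\big(\|p-x\|^2+\|x-z\|^2\big).
\]
Finally, $-\gamma\scal{\xi}{p-z}\le-\gamma\scal{\xi}{x-z}+\gamma^2\|\xi\|^2+\frac14\|p-x\|^2$. When these three estimates are combined, $\|p-x\|^2$ has coefficient $-\frac14+\frac12\gamma\rho\le0$. Multiplying by $2\rho$ yields \eqref{e:P}.
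\end{proof}

\noindent{\bf A Lyapunov function.}
Define finitely supported random probability measures on $\dom f$ by
\begin{equation}\label{e:pi}
\pi_0=\delta_{x_0},\qquad(1+2\alpha_n)\pi_{n+1}=\pi_n+\alpha_n\delta_{p_n}+\alpha_n\delta_{\wx_{n+1}}.
\end{equation}
They serve only in the analysis. Let $z_n$ be the mean of $\pi_n$, and set
\begin{gather*}
m_n=\sup_{w\in D}\Big(\int K(z,w)\,d\pi_n(z)+\eta_n\|w-v_n\|^2\Big),\qquad q_n=\int\|x_n-z\|^2\,d\pi_n(z),\\
\Phi_n=m_n+\rho q_n,\qquad b_n=\Phi_n-\wF(x_n),\qquad\Lambda_n=b_n+\tfrac\rho2q_n,\qquad W_n=\Phi_n+\theta_nb_n.
\end{gather*}
All these quantities are finite and $\FF_n$-measurable. (The supremum is a lower semicontinuous function of $v_n$ and of the means of $f+h$ and $c$ under $\pi_n$.)

\begin{lemma}\label{l:lyap}
For every $n\in\NN$,
\begin{gather}
\Phi_n\ge F(z_n)+\tfrac\rho2q_n,\qquad b_n\ge\tfrac\rho2\|z_n-\wx_n\|^2,\qquad\Lambda_n\ge\frac{\|\nabla\wF(x_n)\|^2}{16\rho},\label{e:low}\\
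W_{n+1}\le W_n-\theta_n\Lambda_n+\theta_ne_n,\label{e:lyap}
\end{gather}
where $e_n=2M^2(4\eta_n-\mu)_++\gamma_n\|\xi_n\|^2-\scal{\xi_n}{x_n-z_n}$.
\end{lemma}
\begin{proof}
Let $\nu_n=\int\|z-z_n\|^2d\pi_n(z)$, so that $q_n=\|x_n-z_n\|^2+\nu_n$. Jensen's inequality for $K(\cdot,w)+\frac\rho2\|\cdot\|^2$ gives $m_n\ge F(z_n)-\frac\rho2\nu_n$. Hence
\[
\Phi_n\ge F(z_n)+\rho\|x_n-z_n\|^2+\tfrac\rho2\nu_n.
\]
This proves the first inequality in \eqref{e:low} and, by \eqref{e:sc}, the second. The third follows from $\Lambda_n\ge\frac\rho2(\|z_n-\wx_n\|^2+\|x_n-z_n\|^2)\ge\frac\rho4\|x_n-\wx_n\|^2$.

Let $w\in D$. By \eqref{e:pi}, \eqref{e:D}, $\eta_{n+1}\le\eta_n$ and $K(\wx_{n+1},w)\le F(\wx_{n+1})$,
\begin{align*}
&(1+2\alpha_n)\Big(\int K(z,w)\,d\pi_{n+1}(z)+\eta_{n+1}\|w-v_{n+1}\|^2\Big)\\
&\quad\le\int K(z,w)\,d\pi_n(z)+\eta_n\|w-v_n\|^2+k_n+\alpha_nF(\wx_{n+1})+\alpha_n\big(2\eta_n-\tfrac\mu2\big)\|w-v_{n+1}\|^2.
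\end{align*}
Since $\|w-v_{n+1}\|\le2M$, taking the supremum gives
\begin{equation}\label{e:1}
(1+2\alpha_n)m_{n+1}\le m_n+k_n+\alpha_nF(\wx_{n+1})+2\alpha_nM^2(4\eta_n-\mu)_+.
\end{equation}
Next, \eqref{e:pi} gives
\begin{equation}\label{e:2}
(1+2\alpha_n)q_{n+1}=\int\|x_{n+1}-z\|^2d\pi_n(z)+\alpha_n\|x_{n+1}-p_n\|^2+\alpha_n\|x_{n+1}-\wx_{n+1}\|^2.
\end{equation}
The choice $w=v_{n+1}$ in the definition of $m_n$, together with \eqref{e:C}, shows that $\int K(z,v_{n+1})\,d\pi_n(z)\le m_n-\rho\|x_{n+1}-p_n\|^2$. Integrating \eqref{e:P} against $\pi_n$ therefore yields
\begin{multline}\label{e:3}
k_n+\rho\int\|x_{n+1}-z\|^2d\pi_n(z)+\alpha_n\rho\|x_{n+1}-p_n\|^2\\
\le\alpha_nm_n+\rho\big(1+\tfrac12\alpha_n\big)q_n+\alpha_n\big(\gamma_n\|\xi_n\|^2-\scal{\xi_n}{x_n-z_n}\big).
\end{multline}
Add \eqref{e:1} to $\rho$ times \eqref{e:2}, and use \eqref{e:3} and $F(\wx_{n+1})+\rho\|x_{n+1}-\wx_{n+1}\|^2=\wF(x_{n+1})$. The result is
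\[
(1+2\alpha_n)\Phi_{n+1}\le(1+\alpha_n)\Phi_n-\tfrac12\alpha_n\rho q_n+\alpha_n\wF(x_{n+1})+\alpha_ne_n.
\]
Equivalently, $\Phi_{n+1}+\theta_nb_{n+1}\le\Phi_n-\frac12\theta_n\rho q_n+\theta_ne_n$. Since $\theta_{n+1}\le\theta_n$ and $b_{n+1}\ge0$, this implies \eqref{e:lyap}.
\end{proof}

By \eqref{e:low}, $W_n-\inf F\ge\frac\rho2\|x_n-z_n\|^2$. It follows by induction from \eqref{e:lyap} that $W_n$ is integrable, that $x_n-z_n$ is square integrable, and that
\begin{equation}\label{e:cond}
\E[W_{n+1}|\FF_n]\le W_n-\theta_n\Lambda_n+\theta_n\big(2M^2(4\eta_n-\mu)_++\gamma_n\sigma_n^2\big).
\end{equation}

\noindent{\bf Almost sure convergence.}
We can now prove the main result.

\begin{theorem}\label{t:as}
In the setting of Problem~\ref{p:main} and Algorithm~\ref{a:main}, suppose that
\[
\sum_{n\in\NN}\gamma_n=\infty,\qquad\sum_{n\in\NN}\gamma_n^3<\infty,\qquad\sum_{n\in\NN}\gamma_n^2\sigma_n^2<\infty\quad\text{a.s.}
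\]
Then, almost surely, $\nabla\wF(x_n)\to0$ and $(\wF(x_n))_{n\in\NN}$ converges. In particular, every strong cluster point of $(x_n)_{n\in\NN}$ is a critical point of $F$.
\end{theorem}
\begin{proof}
By \eqref{e:cond} and Lemma~\ref{l:rs}, almost surely $(W_n)$ converges and $\sum\gamma_n\Lambda_n<\infty$. We fix such an outcome, and let $C$ denote constants independent of $n$. By \eqref{e:low}, both $b_n$ and $\frac\rho2q_n$ are at most $W_n-\inf F$, so $(\Lambda_n)$ is bounded. Since $\theta_n\to0$, the sequence $(\Phi_n)$ converges. Moreover,
\[
\sum_n\gamma_n\Lambda_{n+1}\le\sum_n\gamma_{n+1}\Lambda_{n+1}+\gamma_0\sup_n\Lambda_n<\infty.
\]
From \eqref{e:pi} we get $z_{n+1}-z_n=\alpha_n(p_n-z_{n+1})+\alpha_n(\wx_{n+1}-z_{n+1})$. By \eqref{e:C}, $\|p_n-x_{n+1}\|\le C\gamma_n$. Hence \eqref{e:low} and the Lipschitz continuity of $\nabla\wF$ give
\begin{equation}\label{e:speed}
\|z_{n+1}-z_n\|\le C\gamma_n\big(\Lambda_{n+1}^{1/2}+\gamma_n\big),\qquad\|x_n-z_n\|+\|\nabla\wF(z_n)\|\le C\Lambda_n^{1/2}.
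\end{equation}
Consequently,
\[
|\wF(z_{n+1})-\wF(z_n)|\le\|\nabla\wF(z_{n+1})\|\,\|z_{n+1}-z_n\|+\rho\|z_{n+1}-z_n\|^2\le C\gamma_n(\Lambda_{n+1}+\gamma_n^2).
\]
The right-hand side is summable, so $(\wF(z_n))$ converges. Therefore the sequence $\Phi_n-\wF(z_n)=b_n+\wF(x_n)-\wF(z_n)$ converges as well. Using \eqref{e:low}, \eqref{e:sc} with $x=z=z_n$, and \eqref{e:speed}, we find
\[
\frac{\|\nabla\wF(z_n)\|^2}{8\rho}+\frac\rho2q_n\le\Phi_n-\wF(z_n)\le C\Lambda_n.
\]
Since $\sum\gamma_n=\infty$, we have $\liminf\Lambda_n=0$, so the middle term tends to $0$. Thus $q_n\to0$ and $\nabla\wF(z_n)\to0$. It follows that $x_n-z_n\to0$, $\nabla\wF(x_n)\to0$ and $\wF(x_n)-\wF(z_n)\to0$. Hence $b_n\to0$ and $\Lambda_n\to0$, and $\wF(x_n)$, $\Phi_n$ and $W_n$ have the same limit.
\end{proof}

We say that $\wF$ has the {\L}ojasiewicz property if, for each critical point $\overline x$, there are $\vartheta\in\left]0,1\right[$ and $C>0$ such that $|\wF(x)-\wF(\overline x)|^\vartheta\le C\|\nabla\wF(x)\|$ near $\overline x$. This holds when $\HH$ is finite-dimensional and $F$ is semialgebraic, because $\wF$ is then semialgebraic and $C^1$ \cite{BDL}.

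\begin{theorem}\label{t:kl}
In the setting of Problem~\ref{p:main} and Algorithm~\ref{a:main}, let $\HH$ be finite-dimensional and let $\wF$ have the {\L}ojasiewicz property. Suppose that $\sum\gamma_n=\infty$ and that one of the following holds.
\begin{enumerate}
\item There is $\sigma>0$ such that $\sigma_n\le\sigma$ a.s.\ for all $n$, and $\sum\gamma_n^{1+s}<\infty$ for some $s\in\left]0,1/2\right[$.
\item The gradients are exact, and $\sum\gamma_n^{1+s}<\infty$ for some $s\in\left]0,1\right[$.
\end{enumerate}
Then, almost surely on the event that it is bounded, $(x_n)_{n\in\NN}$ converges to a critical point of $F$. If $F$ is coercive, this event has probability one.
\end{theorem}
\begin{proof}
Theorem~\ref{t:as} applies; let $F_\infty=\lim\wF(x_n)$. We have $F(\wx_n)\le\wF(x_n)$ and $x_n-\wx_n\to0$, which proves the last assertion.

We first estimate $R_n=\sum_{j\ge n}\theta_je_j$. In case (i), the series $\sum\gamma_n^{-1/2}\theta_ne_n$ converges a.s. Indeed, the first two terms of $e_n$ contribute a nonnegative series with finite expectation, since $\sum\gamma_n^{3/2}<\infty$. The third contributes a square integrable martingale whose predictable quadratic variation is at most $4\rho^2\sigma^2\sum\gamma_nq_n<\infty$. As $(\gamma_n^{1/2})$ is nonincreasing, summation by parts shows that $R_n$ is well defined and $|R_n|\le C\gamma_n^{1/2}$. In case (ii), $0\le R_n\le C\sum_{j\ge n}\gamma_j^3\le C\gamma_n$. In both cases, $|R_n|^\vartheta\le C\gamma_n^s$ for every $\vartheta<1$ close enough to $1$.

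Set $S_n=W_n+R_n-F_\infty$. By \eqref{e:lyap}, $S_{n+1}\le S_n-\theta_n\Lambda_n$. Since $S_n\to0$, we get
\[
0\le S_n\le|\wF(x_n)-F_\infty|+2b_n+|R_n|.
\]
Suppose that $(x_n)$ is bounded. Its cluster points form a compact set of critical points on which $\wF=F_\infty$. By a finite covering, $|\wF(x_n)-F_\infty|^\vartheta\le C\|\nabla\wF(x_n)\|$ for large $n$, where $\vartheta\in\left[1/2,1\right[$ may be taken as close to $1$ as we wish. Since $b_n\le\Lambda_n\to0$, it follows that $S_n^\vartheta\le C(\Lambda_n^{1/2}+\gamma_n^s)$ for large $n$.

If some $S_n$ vanishes, then $\Lambda_j=0$ for all $j\ge n$. Otherwise, concavity gives, for large $n$,
\[
C\big(S_n^{1-\vartheta}-S_{n+1}^{1-\vartheta}\big)\ge\frac{\gamma_n\Lambda_n}{\Lambda_n^{1/2}+\gamma_n^s}\ge\gamma_n\Lambda_n^{1/2}-\gamma_n^{1+s}.
\]
In either case $\sum\gamma_n\Lambda_n^{1/2}<\infty$. As $(\Lambda_n)$ is bounded and $(\gamma_n)$ is nonincreasing, also $\sum\gamma_n\Lambda_{n+1}^{1/2}<\infty$. Since $\sum\gamma_n^2<\infty$, \eqref{e:speed} shows that $\sum\|z_{n+1}-z_n\|<\infty$. Hence $(z_n)$ converges, and so does $(x_n)$.
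\end{proof}

\begin{remark}\
\begin{itemize}
\item Let $\gamma_n=\gamma_0(n+1)^{-a}$ with $a\le1$. Theorem~\ref{t:as} covers $a>1/2$ for bounded variance and $a>1/3$ for exact gradients. Theorem~\ref{t:kl} covers $a>2/3$ and $a>1/2$, respectively; we do not claim that these last two thresholds are sharp.
\item Moving comparison points built from past iterates are used for convex subgradient methods in \cite{ZG}, and comparison with $\wx_n$ is the key step of \cite{DD}. Comparing with $\wx_n$ alone would change the dual comparison point at every step, at a cost of order $\gamma_n^2$. The measure $\pi_n$ changes only at the rate $\gamma_n$, which lowers the cost to order $\gamma_n^3$.
\item The use of the {\L}ojasiewicz inequality with a vanishing error term follows the analysis of smooth stochastic gradient methods in \cite{Tad,DK}.
\item The Lipschitz continuity of $g$ is used through the boundedness of $D$. Hard constraints must be placed in $f$ or penalized. Only $\nabla h$ is sampled, and we make no claim about the convergence of $(v_n)$.
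\end{itemize}
\end{remark}

\section{Complexity estimates}\label{s:rate}
In this section $\Delta=F(x_0)-\inf F$, and $\E\|\xi_n\|^2\le\sigma^2$ for all $n$.

\begin{theorem}\label{t:rate}
In the setting of Problem~\ref{p:main} and Algorithm~\ref{a:main}, for every $N\ge1$,
\[
\sum_{n<N}\gamma_n\E\|\nabla\wF(x_n)\|^2\le24\Delta+\frac{96\rho M^2\gamma_0^2}{\tau}+32\rho\sigma^2\sum_{n<N}\gamma_n^2+64\rho M^2\sum_{n<N}\gamma_n\Big(\frac{4\rho\gamma_n^2}{\tau}-\mu\Big)_+.
\]
\end{theorem}
\begin{proof}
We have $\Phi_0\le F(x_0)+4\eta_0M^2$, $b_0\le\Phi_0-\inf F$ and $\theta_0\le1/2$. Hence $W_0-\inf F\le\frac32(\Delta+4\eta_0M^2)$. Take expectations in \eqref{e:cond} and sum. Then use $W_N\ge\inf F$, the last inequality in \eqref{e:low}, and $\rho\gamma_n\le\theta_n\le2\rho\gamma_n$.
\end{proof}

\begin{corollary}\label{c:rate}
Let $\varepsilon>0$, and let $x$ be drawn uniformly from $x_0,\dots,x_{N-1}$. Take
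\[
\gamma_n=\gamma=\frac1\rho\min\Big\{\frac12,\ \frac{\varepsilon\sqrt\tau}{32M},\ \frac{\varepsilon^2}{128\sigma^2}\Big\},\qquad N=\Big\lceil\frac{48\Delta+\varepsilon^2/\rho}{\gamma\varepsilon^2}\Big\rceil.
\]
Then $\E\|\nabla\wF(x)\|^2\le\varepsilon^2$. If $\varepsilon^2\le\rho\Delta$, then
\begin{equation}\label{e:N}
N=O\Big(\frac{\rho\Delta}{\varepsilon^2}+\frac{\rho\Delta M}{\sqrt\tau\,\varepsilon^3}+\frac{\rho\Delta\sigma^2}{\varepsilon^4}\Big).
\end{equation}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{t:rate} with $\mu=0$ and divide by $\gamma N$. The first two terms add up to at most $\varepsilon^2/2$, and each of the other two is at most $\varepsilon^2/4$.
\end{proof}

For $c=L$ one can take $1/\sqrt\tau=\|L\|$. If $f=g=0$, then $\|\nabla h\|\le\frac32\|\nabla\wF\|$. For this class and $\varepsilon$ below a constant multiple of $\sqrt{\rho\Delta}$, every randomized method needs, in the worst case, $\Omega(\rho\Delta\sigma^2\varepsilon^{-4})$ stochastic gradients to achieve $\E\|\nabla h(x)\|\le\varepsilon$ \cite[Theorem~3]{ACD}. The last term of \eqref{e:N} is therefore optimal. For comparison, handling $g\circ L$ through its subgradients as in \cite{DD} adds $M^2\|L\|^2$ to $\sigma^2$ in the $\varepsilon^{-4}$ term.

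The last sum in Theorem~\ref{t:rate} vanishes if $\nabla g$ is $1/\mu$-Lipschitz and $4\rho\gamma_0^2\le\mu\tau$. This gives a better bound when a residual is allowed in the argument of $g$.

\begin{corollary}
Let $\varepsilon,\delta>0$ and $\mu=\delta/M$. Run Algorithm~\ref{a:main} with $g^*$ replaced by $g^*+\frac\mu2\|\cdot\|^2$ and with
\[
\gamma_n=\gamma=\min\Big\{\frac1{2\rho},\ \frac12\sqrt{\frac{\mu\tau}{\rho}},\ \frac{\varepsilon^2}{128\rho\sigma^2}\Big\},\qquad N=\Big\lceil\frac{48(\Delta+2\delta M)}{\gamma\varepsilon^2}\Big\rceil.
\]
Let $x$ be drawn uniformly from $x_0,\dots,x_{N-1}$. Then there are random points $x'$, $y$ and $v\in\partial g(y)$ such that $\|c(x')-y\|\le\delta$,
\[
\E\|x-x'\|^2\le\frac{\varepsilon^2}{4\rho^2},\qquad\E\dist^2\big(0,\partial f(x')+\nabla h(x')+c'(x')^*v\big)\le\varepsilon^2.
\]
For $\delta=\varepsilon\to0$, $N=O(\varepsilon^{-5/2}+\sigma^2\varepsilon^{-4})$.
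\end{corollary}
\begin{proof}
The function $g$ is replaced by its Moreau envelope $g_\mu$. The conjugate of $g_\mu$ has domain $D$, and $g-\mu M^2/2\le g_\mu\le g$. So Theorem~\ref{t:rate} applies to $F_\mu=f+h+g_\mu\circ c$, with initial gap at most $\Delta+\delta M/2$, and gives $\E\|\nabla\widehat{F_\mu}(x)\|^2\le\varepsilon^2$. Let $x'$ minimize $F_\mu+\rho\|x-\cdot\|^2$, and set $v=\nabla g_\mu(c(x'))$ and $y=c(x')-\mu v$. Then $v\in\partial g(y)$, $\|v\|\le M$, and
\[
\nabla\widehat{F_\mu}(x)=2\rho(x-x')\in\partial f(x')+\nabla h(x')+c'(x')^*v.\qedhere
\]
\end{proof}

\section{Sharpness of the step-size conditions}\label{s:sharp}
We now show that the error of order $\gamma_n^3$ in \eqref{e:lyap} really occurs. An oscillation of the dual variable can make the objective increase at that rate.

\begin{theorem}\label{t:sharp}
Let $\rho,M,\tau>0$ and let $(\gamma_n)_{n\in\NN}$ be nonincreasing in $\left]0,1/(2\rho)\right]$. Consider instances of Problem~\ref{p:main} in infinite-dimensional spaces with $f=0$, $g=M\|\cdot\|$, and $c=L$ linear with $\tau\|L\|^2=1$. Run Algorithm~\ref{a:main} from $(0,0)$ with exact gradients.
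\begin{enumerate}
\item If $\sum\gamma_n^3=\infty$, there is an instance for which $\limsup\|\nabla\wF(x_n)\|>0$.
\item For every $\varepsilon>0$ and $N\in\NN$, there is an instance for which $\|\nabla\wF(x_n)\|>\varepsilon$ for all $n\le N$ and
\[
\rho\big(F(x_0)-\inf F\big)\le C\Big(\varepsilon^2\log\Big(2+\frac{M}{\sqrt\tau\,\varepsilon}\Big)+\frac{N\sqrt\tau\,\varepsilon^3}{M}\Big),
\]
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}
By (ii), for fixed $\Delta$ and small $\varepsilon$, every nonincreasing schedule needs $\Omega(\rho\Delta M\tau^{-1/2}\varepsilon^{-3})$ iterations in the worst case. This is the middle term of \eqref{e:N}. The bound concerns Algorithm~\ref{a:main} only.

\begin{proof}
As in \cite{CGT}, we prescribe the iterates first and interpolate $h$ afterwards. In (ii) we may set $\gamma_n=\gamma_N$ for $n>N$, so we assume throughout that $\sum\gamma_n=\infty$. The letter $C$ denotes absolute constants.

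\emph{Step 1: scaling.} It is enough to treat $M=\tau=1$ and one absolute constant $\rho=\rho_0$. Indeed, let $(\tilde h,\tilde L)$ be such an instance for the step-sizes $\rho\gamma_n/\rho_0$. Set
\[
\lambda=\frac{\rho_0M}{\rho\sqrt\tau},\qquad h(x)=\frac{\lambda M}{\sqrt\tau}\,\tilde h(x/\lambda),\qquad L=\frac{\tilde L}{\sqrt\tau}.
\]
Then $\nabla h$ is $\rho$-Lipschitz, and the iterates are $(\lambda\tilde x_n,M\tilde v_n)$. Values of $F$ are multiplied by $\rho_0M^2/(\rho\tau)$, and $\nabla\wF$ by $M/\sqrt\tau$. Since $\rho_0$ can be enlarged and $\gamma_0\le1/(2\rho_0)$, we may assume that $\gamma_0$ is below any given absolute constant.

\emph{Step 2: the trajectory.} Split $\NN$ into consecutive blocks $I_k=\{n_k,\dots,n_{k+1}-1\}$, $k\ge0$, with $T_k=\sum_{n\in I_k}\gamma_n\in[1,2]$. Put
\[
\Gamma_k=\gamma_{n_k},\qquad s_k=256\,\Gamma_k\le\tfrac12,\qquad t_{k,n}=\frac1{T_k}\Big(\sum_{j<n}\gamma_j-\sum_{j<n_k}\gamma_j\Big).
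\]
Let $\GG=\ell^2(\{-1\}\cup\NN)$ and $\HH=\RR\oplus\GG$, and define $L(a,y)=(s_ky_k)_{k\ge-1}$ with $s_{-1}=1$. Then $\|L\|=1$.

The construction depends on numbers $w_k>0$ with $w_{k+1}/w_k\in\{\frac12,1,2\}$, and on a set of \emph{active} blocks. Both are chosen in Steps 5 and 6. Every active block must satisfy
\begin{equation}\label{e:active}
w_{k+1}=w_k\le\Gamma_k\qquad\text{and}\qquad\gamma_n\ge\Gamma_k/2\quad\text{for all }n\in I_k.
\end{equation}
With $c_0=2^{-15}$, define
\[
u_n=c_0\big((1-t_{k,n})w_k+t_{k,n}w_{k+1}\big)\quad(n\in I_k),\qquad a_0=0,\qquad a_{n+1}=a_n+\gamma_nu_n.
\]
Then $|u_{n+1}-u_n|\le\gamma_nu_n$.

Let $\varphi_1$ and $\varphi_2$ be equal to $\sin^2(2\pi t)$ on $[0,\frac12]$ and on $[\frac12,1]$, respectively, and to $0$ elsewhere. Their derivatives are Lipschitz, $\int\varphi_i=1/4$ and $\int\varphi_1^2=3/16$. As $\gamma_0$ is small, the Riemann sums satisfy
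\[
\frac15\le\frac1{T_k}\sum_{n\in I_k}\gamma_n\varphi_i(t_{k,n+1})\le\frac25,\qquad\frac1{T_k}\sum_{n\in I_k}\gamma_n\varphi_1(t_{k,n+1})^2\ge\frac18.
\]
For an active block, \eqref{e:active} then shows that there is $\beta_k\in\left]0,8\right]$ such that $\chi_k=\varphi_1-\beta_k\varphi_2$ satisfies $\sum_{n\in I_k}\chi_k(t_{k,n+1})/\gamma_n=0$. Define, for all $n$,
\begin{equation}\label{e:yv}
y_{k,n}=c_0w_k\chi_k(t_{k,n}),\qquad v_{k,0}=0,\qquad v_{k,n+1}=v_{k,n}+\frac{s_k\,y_{k,n+1}}{(1-s_k^2)\gamma_n}.
\end{equation}
For all other $k\ge-1$ put $y_{k,n}=v_{k,n}=0$. Both $y_{k,n}$ and $v_{k,n}$ vanish unless $n_k<n<n_{k+1}$. For an active block, $\sum_{n\in I_k}1/\gamma_n\le8/\Gamma_k^2$, and so
\begin{equation}\label{e:vb}
|v_{k,n}|\le2s_k\cdot8c_0w_k\cdot8/\Gamma_k^2=w_k/\Gamma_k\le1.
\end{equation}
Set $x_n=(a_n,(y_{k,n})_k)$, $v_n=(v_{k,n})_k$ and
\[
d_n=\frac{x_n-x_{n+1}}{\gamma_n}-L^*v_{n+1},\qquad h_0=0,\qquad h_{n+1}=h_n+\scal{d_n}{x_{n+1}-x_n}.
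\]
If $\nabla h(x_n)=d_n$, then \eqref{e:alg} maps $(x_n,v_n)$ to $(x_{n+1},v_{n+1})$. Indeed, $p_n=x_{n+1}+\gamma_nL^*(v_{n+1}-v_n)$, so \eqref{e:yv} gives $v_n+Lp_n/\gamma_n=v_{n+1}$. By \eqref{e:vb} this point lies in the unit ball, and the dual proximity operator is the projection onto that ball.

\emph{Step 3: interpolation.} We claim that
\begin{equation}\label{e:lip}
\|d_n\|\le Cu_n,\qquad\|x_{n+1}-x_n\|+\|d_{n+1}-d_n\|\le C\gamma_nu_n=C(a_{n+1}-a_n).
\end{equation}
The first coordinate of $d_n$ is $-u_n$, for which this is known. The coordinate $k$ of an active block matters only if $n$ or $n+1$ lies in $I_k$, and then $u_n\ge c_0w_k/2$. The quotient $(y_{k,n+1}-y_{k,n})/\gamma_n$ equals $c_0w_k/T_k$ times the mean of $\chi_k'$ on $[t_{k,n},t_{k,n+1}]$. It is thus at most $Cw_k$ in absolute value, and it changes by at most $Cw_k(\gamma_n+\gamma_{n+1})$ in one step. Next, $s_k|v_{k,n+1}|\le256w_k$ by \eqref{e:vb}. Finally, $s_k|v_{k,n+2}-v_{k,n+1}|$ vanishes unless $n+1\in I_k$, and in that case it is at most $Cw_k\Gamma_k^2/\gamma_{n+1}\le Cw_k\gamma_n$. This proves \eqref{e:lip}.

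Summing \eqref{e:lip} gives $\|d_j-d_n\|\le C|a_j-a_n|$ and
\[
|h_j-h_n-\scal{d_n}{x_j-x_n}|\le\sum_{\min\{j,n\}\le i<\max\{j,n\}}\|d_i-d_n\|\,\|x_{i+1}-x_i\|\le C|a_j-a_n|^2.
\]
Since $|a_j-a_n|\le\|x_j-x_n\|$, Lemma~\ref{l:ext} applies with an absolute constant. We use it for all indices $n$ in (i), and for $n\le N$ in (ii). It gives a function $h$ with $\rho_0$-Lipschitz gradient for which the algorithm generates these $x_n$, and
\begin{equation}\label{e:gap}
F(x_0)-\inf F\le\sup_n\,(Cu_n^2-h_n),
\end{equation}
where the supremum is over the same indices. The operator $L$ does not involve the first coordinate, so the first coordinates of $\nabla h(\wx_n)$ and $2\rho_0(x_n-\wx_n)$ coincide. Therefore
\begin{equation}\label{e:grad}
u_n\le3\rho_0\|x_n-\wx_n\|=\tfrac32\|\nabla\wF(x_n)\|.
\end{equation}

\emph{Step 4: active blocks increase $h$.} On an inactive block, $h_{n+1}-h_n=-\gamma_nu_n^2$. The total loss on such a block is at most $2c_0^2\max\{w_k,w_{k+1}\}^2$.

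On an active block, write $u=c_0w_k$ and $y_n=y_{k,n}$, and let all sums run over $I_k$. Since $|\chi_k'|\le16\pi$, we have $S:=\sum(y_{n+1}-y_n)^2/\gamma_n\le256\pi^2u^2$. Also $\sum y_{n+1}^2/\gamma_n\ge u^2/(8\Gamma_k^2)$. Summation by parts, \eqref{e:yv}, and the inequality $2y_ny_{n+1}\ge y_{n+1}^2-(y_{n+1}-y_n)^2$ yield
\begin{align*}
h_{n_{k+1}}-h_{n_k}&=-T_ku^2-S+\frac{s_k^2}{1-s_k^2}\sum\frac{y_ny_{n+1}}{\gamma_n}\\
&\ge-2u^2-\frac32S+\frac{s_k^2u^2}{16\Gamma_k^2}\ge(4094-384\pi^2)u^2\ge c_0^2w_k^2.
\end{align*}
Within any block, $h_n$ varies by at most $Cw_k^2$, by \eqref{e:lip}.

\emph{Step 5: proof of \textup{(i)}.} We choose the $w_k$ in cycles, keeping $\Gamma_k<2w_k$. A cycle starts with $w_k=1$, and proceeds by the following rule.
\begin{itemize}
\item If $\gamma_n\ge w_k$ for all $n\in I_k$, the block is active and $w_{k+1}=w_k$.
\item Otherwise the block is inactive and $w_{k+1}=w_k/2$.
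\end{itemize}
The rule preserves $\Gamma_k<2w_k$, and active blocks satisfy \eqref{e:active}. As soon as the sum of $w_k^2$ over the active blocks of the cycle reaches $6$, we double $w_k$ on consecutive inactive blocks until it equals $1$. A new cycle then begins.

Every cycle ends. Otherwise $\sum w_k^2$ would be finite, whereas $\sum_{n\in I_k}\gamma_n^3\le2\Gamma_k^2\le8w_k^2$ and $\sum\gamma_n^3=\infty$. By Step 4, a cycle loses at most $\frac83c_0^2$ while halving and at most $\frac83c_0^2$ while doubling, and it gains at least $6c_0^2$. Hence $(h_n)$ is bounded from below, and so is $F$, by \eqref{e:gap}. At the start of every cycle $u_n=c_0$, so \eqref{e:grad} proves (i).

\emph{Step 6: proof of \textup{(ii)}.} Take $w_k=w=2\varepsilon/c_0$ for all $k$, and declare active every block that satisfies \eqref{e:active}. Then $u_n=2\varepsilon$, and \eqref{e:grad} gives $\|\nabla\wF(x_n)\|>\varepsilon$. An inactive block with $\Gamma_k\ge w$ has $\Gamma_{k+1}<\Gamma_k/2$. There are at most $C\log(2+1/\varepsilon)$ such blocks, and each loses at most $8\varepsilon^2$. In a block with $\Gamma_k<w$, each step loses at most $4w\varepsilon^2\le C\varepsilon^3$. Thus $-h_n\le C\varepsilon^2\log(2+1/\varepsilon)+Cn\varepsilon^3$, and (ii) follows from \eqref{e:gap} and Step 1.
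\end{proof}

\begin{corollary}
Let $\rho,M,\tau>0$ and let $(\gamma_n)_{n\in\NN}$ be nonincreasing in $\left]0,1/(2\rho)\right]$. With exact gradients, Algorithm~\ref{a:main} satisfies $\nabla\wF(x_n)\to0$ for every instance of Problem~\ref{p:main} and every starting point if and only if
\[
\sum_{n\in\NN}\gamma_n=\infty\qquad\text{and}\qquad\sum_{n\in\NN}\gamma_n^3<\infty.
\]
The same equivalence holds for the subclass with $f=0$ and $c$ linear.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{t:as}. The second condition is necessary by Theorem~\ref{t:sharp}(i). If $\sum\gamma_n<\infty$, take $f=g=0$, $c=0$ and $h(x)=\rho x^2/2$ on $\RR$. Then $x_n=x_0\prod_{j<n}(1-\rho\gamma_j)$ has a nonzero limit whenever $x_0\ne0$.
\end{proof}

\section{Application to sums of composite functions}\label{s:sum}
As in \cite[Section~5]{RVV}, several composite terms can be handled in a product space.

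\begin{corollary}
Let $f$ be as in Problem~\ref{p:main}, and let $h\colon\HH\to\RR$ have an $\ell$-Lipschitz gradient, with $\ell>0$. For $i\in\{1,\dots,m\}$, let $\omega_i>0$, let $\GG_i$ be a separable real Hilbert space, let $L_i\colon\HH\to\GG_i$ be nonzero, bounded and linear, and let $g_i\colon\GG_i\to\RR$ be convex and $M_i$-Lipschitz, with $M_i>0$. Suppose that $F=f+h+\sum_i\omega_i\,g_i\circ L_i$ is bounded from below, and set
\[
\rho=\ell,\qquad M^2=\sum_i\omega_iM_i^2,\qquad\tau^{-1}=\sum_i\omega_i\|L_i\|^2.
\]
Let $(\gamma_n)$ and $(r_n)$ be as in Algorithm~\ref{a:main}, let $x_0\in\dom f$ and $v_{i,0}\in\dom g_i^*$, and iterate
\[
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
p_n=\prox_{\gamma_nf}\big(x_n-\gamma_n(\sum_i\omega_iL_i^*v_{i,n}+r_n)\big)\\[1mm]
v_{i,n+1}=\prox_{(\tau/\gamma_n)g_i^*}\big(v_{i,n}+\frac\tau{\gamma_n}L_ip_n\big),\qquad i=1,\dots,m\\[1mm]
x_{n+1}=\prox_{\gamma_nf}\big(x_n-\gamma_n(\sum_i\omega_iL_i^*v_{i,n+1}+r_n)\big).
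\end{array}\right.
\]
Then Theorems~\ref{t:as}, \ref{t:kl} and~\ref{t:rate} (with $\mu=0$) and Corollary~\ref{c:rate} hold for $(x_n)_{n\in\NN}$, under their respective hypotheses.
\end{corollary}
\begin{proof}
Endow $\GG=\GG_1\times\dots\times\GG_m$ with the scalar product $\sum_i\omega_i\scal{y_i}{v_i}$. Set $g(y)=\sum_i\omega_ig_i(y_i)$ and $c(x)=(L_ix)_i$. Then $g$ is $M$-Lipschitz, $\tau\|c\|^2\le1$ and $c^*v=\sum_i\omega_iL_i^*v_i$. Moreover $g^*(v)=\sum_i\omega_ig_i^*(v_i)$, and its proximity operator acts componentwise. The iteration is therefore an instance of \eqref{e:alg}.
\end{proof}

This covers, for example, a nonconvex loss with Lipschitz gradient that is bounded from below, combined with a convex constraint and finitely many total variation or overlapping group penalties on $\RR^d$. No condition on the ranks of the operators $L_i$ is needed.

\end{document}
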